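# The sharp exponent for enclosing the solution set of a concave polynomial vector maximization problem by weighted sums

Claude

*Autonomous unpublished manuscript*

**Abstract** The duality method of Luc, Phong and Volle encloses the weak efficient solution set of a concave vector maximization problem in a finite union of upper level sets of weighted sums. We determine how many level sets are needed in the worst case when the union must lie within distance $\delta$ of the solution set in the decision space. Consider $m\ge2$ concave polynomial objectives of degree at most $d$, where $d\ge2$ is even, and a compact feasible set given by concave polynomial inequalities whose degrees have product $D$. Up to logarithmic factors and constants depending on the problem, the answer is $\delta^{-\nu}$, where $\nu=D\big(\frac12+\frac{(d-1)m(m-1)}4\big)$. Under Slater's condition, a randomized algorithm attains this bound. The lower bound also holds for enclosures defined by arbitrary convex sets, or by the vertices of an inner polytope, in the outcome space. Thus the exponent grows quadratically with the number of objectives, already for quadratic objectives on a polytope.

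**Keywords** Duality · Polar set · Multiobjective problem · Weak efficient solution · Complexity

**AMS Subject Classification** 90C29 · 90C31 · 52A27

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be a nonempty compact convex set and let $f=(f_1,\dots,f_m)$, $m\ge2$, be a mapping with concave components. We study the problem

$$\operatorname{WMax}\ f(x),\qquad\text{s.t. } x\in X. \tag{VP}$$

Its solution set $S$ consists of the points $x\in X$ for which no $z\in X$ satisfies $f_i(z)>f_i(x)$ for all $i$. Equivalently, $x$ maximizes $\langle\lambda,f\rangle$ on $X$ for some nonzero $\lambda\in\mathbb R^m_+$.

To generate all of $S$, Luc, Phong and Volle [11] approximate a polar of the outcome set by polytopes. Their algorithm returns a set

$$E=\bigcup_{l=1}^N\{x\in X:\langle\lambda^l,f(x)\rangle\ge c_l\},\qquad\lambda^l\in\mathbb R^m_+, \tag{1.1}$$

which contains every solution and consists of approximate solutions. Let $B$ be the closed Euclidean unit ball. We call a set $E$ a *$\delta$-enclosure* if $S\subseteq E\subseteq S+\delta B$, and we denote by $N(\delta)$ the least $N$ for which a $\delta$-enclosure of the form (1.1) exists. This number bounds from below the work of any method that describes $S$ in this way.

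The corresponding question in the outcome space is well understood. An accuracy $\varepsilon$ is obtained with $O(\varepsilon^{-(m-1)/2})$ half-spaces by Dudley's theorem [5]. Iterative schemes attain this order [8], among them descendants [1, 2] of Benson's algorithm [4, 10]. To pass to the decision space one needs an error bound: if $\varepsilon$-solutions lie within $O(\varepsilon^{1/\alpha})$ of $S$, then $N(\delta)=O(\delta^{-\alpha(m-1)/2})$. For strongly concave objectives one has $\alpha=2$ (see [6, 17]), and the exponent is $m-1$. For general polynomial data, explicit error bounds such as those of [9] have $\alpha$ exponential in $n$. We know of no work that determines the order of $N(\delta)$, even for concave quadratic objectives on a polytope.

In this paper we determine it up to a logarithmic factor. Suppose that the objectives are concave polynomials of degree at most $d\ge2$. Suppose that $X$ is defined by affine inequalities and by $p\ge0$ nonlinear concave polynomial inequalities whose degrees have product $D$, with $D=1$ if $p=0$. Put

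$$\nu=D\left(\frac12+\frac{(d-1)\,m(m-1)}{4}\right). \tag{1.2}$$

We prove that every such problem satisfies

$$N(\delta)=O\big(\delta^{-\nu}\ln^{m+p}(1/\delta)\big).$$

Under Slater's condition, a randomized algorithm finds an enclosure by solving this many scalar problems. Conversely, for every $m$, $p$ and every choice of even degrees, we give one problem with $N(\delta)\ge c\,\delta^{-\nu}$ for all small $\delta$. The exponent does not depend on $n$. For quadratic objectives on a polytope it equals $(m^2-m+2)/4$, which agrees with $m-1$ for two or three objectives and is larger from four objectives on. It cannot be obtained by inserting an error bound into Dudley's estimate (Comment 2 in Section 5.3).

The main idea is to let the depth of a level set depend on the orders of magnitude of its weights and Lagrange multipliers. Very unequal weights require very shallow level sets, but the outcomes that they support fill only a thin region. An inequality between the volumes of a set and of its polar shows that each solution is then likely to be captured either by a random weight or by a random point of this region. The idea of sampling on both sides of such an inequality is due to Arya, da Fonseca and Mount [3], who used it to approximate convex bodies.

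Section 2 introduces the class of functions that we use and an inequality for polar sets. In Section 3 we use duality to find level sets that stay near $S$. Section 4 classifies the weights and measures the corresponding regions of outcomes. Section 5 contains the algorithm, the upper bound and the matching example.

## 2 Functions of finite order and polar sets

Let $e\ge2$ be a real number. We say that a concave function $\phi:\mathbb R^n\to\mathbb R$ is *of order $e$* if there are an orthogonal projector $\Pi$ and a vector $a$ such that

$$\phi(x+h)=\phi(x)+\langle a,h\rangle\qquad\text{whenever }\Pi h=0, \tag{2.1}$$

and if on each bounded set one has, for some $c>0$,

$$\phi\Big(\frac{y+z}2\Big)-\frac{\phi(y)+\phi(z)}2\ge c\,\|\Pi(y-z)\|^e. \tag{2.2}$$

Affine functions are of every order, with $\Pi=0$. The function $-|x_1|^e$ is of order $e$. If $\psi$ is strongly concave on bounded sets and $T$ is linear, then $\psi(Tx)+\langle a,x\rangle$ is of order 2. This covers negated least squares and logistic losses. The next lemma is elementary; see [16] for related results on convex polynomials.

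**Lemma 2.1** *A concave polynomial $\phi$ of degree at most $e$ is of order $e$.*

*Proof* A finite concave function that is affine on one line is affine, with the same slope, on all parallel lines. The directions of such lines form a subspace, on which the slope is linear [15, Theorem 8.8]. Let $\Pi$ be the projector onto its orthogonal complement. Then (2.1) holds.

For a point $x$ and a unit vector $h=\Pi h$, put
$$P(\alpha)=\phi(x)-\tfrac12\big(\phi(x+\alpha h)+\phi(x-\alpha h)\big).$$
This polynomial is even and convex, and $P(0)=0$. If $P(1)=0$, then $\phi$ is affine on a segment of direction $h$, hence on a line, which is impossible. By compactness, $P(1)\ge c>0$ when $x$ ranges over a bounded set.

Let $0<\alpha\le1$. The polynomial $\gamma\mapsto P(\alpha\gamma)$ is bounded by $P(\alpha)$ on $[0,1]$, so its coefficients are $O(P(\alpha))$. Evaluation at $\gamma=1/\alpha$ gives $P(1)\le C\alpha^{-e}P(\alpha)$. For $\alpha\ge1$ we have $P(\alpha)\ge P(1)$. Finally, by (2.1), the left side of (2.2) equals $P(\alpha)$ with $x=(y+z)/2$ and $\alpha h=\Pi(y-z)/2$. □

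The polar of $P\subseteq\mathbb R^r$ is $P^\circ=\{\xi:\langle\xi,y\rangle\le1\text{ for all }y\in P\}$. The following lemma is a simple form of Mahler's inequality [13]. The set $P\cap(-P)$ in it is a Macbeath region [12].

**Lemma 2.2** *Let $P\subseteq\mathbb R^r$ be closed and convex, with $0\in\operatorname{int}P$ and $\operatorname{int}P^\circ\ne\emptyset$. Then*
$$\operatorname{vol}(P^\circ)\,\operatorname{vol}(P\cap(-P))\ge(2/r)^r/r!.$$

*Proof* Choose $\xi^1,\dots,\xi^r$ in the compact set $P^\circ$ so that $\Delta=|\det(\xi^1,\dots,\xi^r)|$ is maximal. Then $\Delta>0$ and $\operatorname{vol}(P^\circ)\ge\Delta/r!$. By Cramer's rule, every point of $P^\circ$ is a combination of the $\xi^i$ with coefficients in $[-1,1]$. Since $P^{\circ\circ}=P$, the set $P\cap(-P)$ contains $\{v:|\langle\xi^i,v\rangle|\le1/r\text{ for all }i\}$, whose volume is $(2/r)^r/\Delta$. □

We shall also use Hoffman's lemma [7]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the largest violation. The constant depends only on the matrix of the system.

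## 3 Duality

We number objectives and constraints together, writing
$$X=\{x\in\mathbb R^n:f_k(x)\ge0,\ k=m+1,\dots,q\}.$$
Put $O=\{1,\dots,m\}$, $G=\{m+1,\dots,m+p\}$ and $A=\{m+p+1,\dots,q\}$. Our standing hypothesis is:

**(H)** *The set $X$ is compact and contains a point at which all constraint functions are positive. For $k\in O\cup G$ the function $f_k$ is of order $d_k\ge2$, with $d_k=d$ for $k\in O$. For $k\in A$ the function $f_k$ is affine.*

Let $D=\prod_{k\in G}d_k$ and define $\nu$ by (1.2). Let $\Pi_k$ and $a_k$ be associated with $f_k$ as in (2.1), with $\Pi_k=0$ for $k\in A$. The letters $c$ and $C$ denote positive constants that depend only on the problem and may change from line to line.

All the $f_k$ are Lipschitz on $X+B$. For $I\subseteq O\cup G$ put $V_I=\bigcap_{k\in I}\ker\Pi_k$. Then

$$\operatorname{dist}(h,V_I)\le C\max_{k\in I}\|\Pi_kh\|. \tag{3.1}$$

For $w\in\mathbb R^q_+$ and $x\in X$, define the weighted sum, the Lagrangian and the duality gap by
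$$F_w=\sum_{k\in O}w_kf_k,\qquad L_w=\sum_{k=1}^qw_kf_k,\qquad\Gamma(w,x)=\sup_{\mathbb R^n}L_w-F_w(x).$$
The gap is the sum of the nonnegative numbers $\sup L_w-L_w(x)$ and $\sum_{k\notin O}w_kf_k(x)$.

By Slater's condition, every finite concave function $\psi$ admits multipliers $\mu_k\ge0$ with

$$\max_X\psi=\sup_{\mathbb R^n}\Big(\psi+\sum_{k\notin O}\mu_kf_k\Big) \tag{3.2}$$

[15, Theorem 28.2]. Evaluation at the Slater point shows that $\mu_k\le C(\max_X\psi-\min_X\psi)$.

Deleting weights of size $\theta$ changes a weighted sum by $O(\theta)$. The next lemma shows that the gap stays much smaller than this if the remaining weights are suitably corrected.

**Lemma 3.1** *There are $s_0\in(0,1)$ and $C$ with the following property. Let $x\in X$, $w\in\mathbb R^q_+$, $\theta>0$ and $0<s\le s_0$. Let $I\subseteq O\cup G$ meet $O$, and assume that*

$$\Gamma(w,x)\le\theta s,\qquad w_ks^{d_k-1}\ge\theta\ \ (k\in I),\qquad w_k\le\theta\ \ (k\in(O\cup G)\setminus I). \tag{3.3}$$

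*Then there is $w'\in\mathbb R^q_+$ whose support $I'$ satisfies $I\subseteq I'\subseteq I\cup A$, such that $w_k/2\le w'_k\le2w_k$ on $I'$ and*

(i) *$L_{w'}$ is invariant under translations by vectors of $V_I$;*

(ii) *$\Gamma(w',x)\le C\theta s$;*

(iii) *if $z\in X$ and $F_{w'}(z)\ge F_{w'}(x)$, then $\|\Pi_k(z-x)\|\le Cs$ for $k\in I$, and $f_k(z)\le Cs$ for $k\in I'\setminus O$.*

*Proof* Let $M\ge2$ be a constant to be fixed below, and let $s_0\le M^{-q-1}$. One of the intervals $(M^l\theta,M^{l+1}\theta)$, $l=0,\dots,q$, contains no $w_k$. Denote it by $(\theta',M\theta')$ and put $I'=\{k:w_k\ge M\theta'\}$. Since $w_k\ge\theta/s$ on $I$, we have $I\subseteq I'\subseteq I\cup A$. Moreover, $w_k\le\theta'$ outside $I'$.

For a unit vector $h\in V_I$, the inequality $L_w(x+h)-L_w(x)\le\theta s$ gives
$$\Big\langle\sum_{k\in I'}w_ka_k,h\Big\rangle\le C\theta'.$$
Consider the linear map that sends $(w_k)_{k\in I'}$ to the projection of $\sum_{k\in I'}w_ka_k$ onto $V_I$. Let $w'$ be the orthogonal projection of $(w_k)_{k\in I'}$ onto its kernel, extended by zeros. There are finitely many such maps. Hence $|w'_k-w_k|\le C'\theta'$ for all $k$, where $C'\ge1$ does not depend on $M$.

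Fix $M=2C'$. Then $\theta\le w_k/2\le w'_k\le2w_k$ on $I'$, and (i) holds. The function $L_{w'}-L_w$ is $C\theta$-Lipschitz on $X+B$. Therefore

$$L_{w'}(x+h)\le L_{w'}(x)+\theta s+C\theta\|h\|\quad(\|h\|\le1),\qquad L_{w'}(x)\le F_{w'}(x)+2\theta s. \tag{3.4}$$

Now let $z\in\mathbb R^n$ satisfy $L_{w'}(z)\ge F_{w'}(x)$. Let $h$ be the projection of $z-x$ onto $V_I^\perp$, and put $\tilde h=h/\max\{1,\|h\|\}$. By (i) and concavity, $L_{w'}(x+\tilde h)\ge L_{w'}(x)-2\theta s$. We bound $L_{w'}(x+\tilde h/2)$ from below by (2.2) and from above by (3.4), and obtain
$$\sum_{k\in I}w'_k\|\Pi_k\tilde h\|^{d_k}\le C\theta(s+\|\tilde h\|).$$
Put $\xi=\max_{k\in I}\|\Pi_k\tilde h\|/s$. If $\xi\ge1$, then (3.1) and (3.3) yield $\xi^2\le C(1+\xi)$. Thus $\|\tilde h\|\le Cs$ in all cases. Decreasing $s_0$ so that $Cs_0<1$, we get $h=\tilde h$. By (i) and (3.4),
$$L_{w'}(z)=L_{w'}(x+h)\le F_{w'}(x)+C\theta s.$$
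This proves (ii).

A point $z$ as in (iii) satisfies $L_{w'}(z)\ge F_{w'}(x)$, so the preceding estimates apply to it. They give $\|\Pi_k(z-x)\|\le\|h\|\le Cs$ for $k\in I$. For $k\in I'\setminus O$ they give $\theta f_k(z)\le L_{w'}(z)-F_{w'}(z)\le C\theta s$. □

For $0<t\le1$ and $I\subseteq O\cup G$, put
$$D_I=\prod_{k\in G\setminus I}d_k,\qquad s_I=t^{D_I}.$$
The number $s_I$ is nondecreasing in $I$, and

$$t^D\le s_I\le t,\qquad (s_{I\cup\{j\}})^{d_j}=s_I\quad(j\in G\setminus I). \tag{3.5}$$

We can now say how small a gap keeps a point near $S$.

**Proposition 3.2** *Let $x\in X$, $w\in\mathbb R^q_+$, $0<t\le1$ and $\tau>0$. Let $I\subseteq O\cup G$ meet $O$, and let $w_k=0$ on $O\setminus I$. If*
$$\Gamma(w,x)\le\tau\le w_ks_I^{d_k}\qquad\text{for all }k\in I,$$
*then $\operatorname{dist}(x,S)\le Ct$.*

*Proof* As $X$ is bounded, we may suppose that $t$ is small. Enlarge $I$ by elements of $G$ as long as the assumption remains true. By (3.5), we then have $w_js_I<\tau$ for $j\in G\setminus I$. Hence Lemma 3.1 applies with $s=s_I$ and $\theta=\tau/s_I$. Let $w'$ and $I'$ be given by the lemma, and let $C_0$ be its constant. Put $F=F_{w'}$ and consider the convex set
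$$Q=\{z\in X:F(z)\ge F(x)\}.$$
We shall find a maximizer of $F$ on $X$ near $x$.

Let $K\ge\max\{1,C_0\}$ be a large constant, and put $R=K^{p+2}t$. The constants $c$ and $C$ below do not depend on $K$. Once $K$ is fixed, we may suppose that $R\le1$. For $I\subseteq J\subseteq I\cup G$ set $\varepsilon_J=K^{1+|J\setminus I|}s_J$. Call $J$ *tight* if
$$\|\Pi_k(z-x)\|\le\varepsilon_J\qquad\text{for all }k\in J\text{ and }z\in Q\cap(x+RB).$$
The set $I$ is tight by Lemma 3.1(iii). Choose a maximal tight set $J$ and write $\varepsilon=\varepsilon_J$. Note that $K\varepsilon\le R$.

We first move away from the constraints outside $J$. For $j\in G\setminus J$, maximality provides $z^j\in Q\cap(x+RB)$ with $\|\Pi_j(z^j-x)\|>\varepsilon_{J\cup\{j\}}$. By (2.2) and (3.5),
$$f_j\big((x+z^j)/2\big)\ge c\,(\varepsilon_{J\cup\{j\}})^{d_j}\ge cK^3\varepsilon.$$
Let $\bar x$ be the average of these midpoints, or $\bar x=x$ if $G\subseteq J$. Then $\bar x\in Q\cap(x+RB)$, and concavity gives $f_j(\bar x)\ge cK^3\varepsilon$ for $j\in G\setminus J$, with a smaller $c$. For large $K$, these constraints therefore hold throughout the ball $U=\bar x+K\varepsilon B$.

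Let $z^*$ maximize $F$ on $X\cap U$. Then $z^*\in Q$ and $\|z^*-x\|\le2R$. Tightness, applied to $(x+z^*)/2$ and to $\bar x$, gives $\|\Pi_k(z^*-\bar x)\|\le3\varepsilon$ for $k\in J$. By (3.1), there is $\bar z\in z^*+V_J$ with $\|\bar z-\bar x\|\le C\varepsilon$.

On the affine space $z^*+V_J$, the system
$$f_k(z)\ge0\quad(k\in(J\cap G)\cup A),\qquad f_k(z)=f_k(z^*)\quad(k\in I'\setminus O)$$
is linear, and its matrix belongs to a finite list determined by the problem. The point $z^*$ solves it. The point $\bar z$ violates it by at most $C\varepsilon$, because $\bar x$ is feasible and, for $k\in I'\setminus O$, both $f_k(\bar x)$ and $f_k(z^*)$ lie in $[0,C_0s_I]\subseteq[0,\varepsilon]$. Hoffman's lemma gives a solution $z$ with $\|z-\bar x\|\le C\varepsilon$.

For large $K$, the point $z$ lies in the interior of $U$, and so it is feasible. Since $V_J\subseteq V_I$, Lemma 3.1(i) and the equations of the system give $F(z)=F(z^*)$. Thus $z$ is a local, hence a global, maximizer of $F$ on $X$. It follows that $z\in S$ and $\|z-x\|\le2R=2K^{p+2}t$. □

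The successive extraction of roots in this proof is in the spirit of the degree of singularity of Wang and Pang [18] for convex quadratic inequalities; see [20] for convex polynomial inequalities.

## 4 Patterns of weights

Fix $t\in(0,1/2]$ and put $\zeta=t^D$. Consider a list $k_1,\dots,k_l$ of distinct elements of $O\cup G$ that includes an objective, together with integer powers of two
$$1=\beta_{k_1}\ge\beta_{k_2}\ge\dots\ge\beta_{k_l}.$$
For $1\le a\le l$ write
$$I_a=\{k_1,\dots,k_a\},\qquad s_a=s_{I_a},\qquad\tau_a=\min_{k\in I_a}\beta_ks_a^{d_k}.$$
We call these data a *pattern* if

$$\beta_{k_{a+1}}s_a>\tau_a\qquad(1\le a<l). \tag{4.1}$$

The *support* of the pattern is $I=I_l$ and its *depth* is $\tau=\tau_l$.

When a pattern is under consideration, we renumber the objectives so that those in $I$ are $1,\dots,r$, in the order of the list. For $j<r$, let $I^j$ be the set of indices that precede objective $j+1$ in the list, and put
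$$\rho_j=\max_{k\in I^j}\Big(\frac{\beta_{j+1}}{\beta_k}\Big)^{1/(d_k-1)}\le1,\qquad h_j=\max\{\beta_{j+1}\rho_j,\tau\}.$$
Put also $h_r=\tau$. The exponent $\nu$ comes from the following estimate.

**Lemma 4.1** *There are at most $C\ln^{m+p-1}(1/t)$ patterns. Each of them satisfies $\tau\ge t^{mdD}$ and*
$$\prod_{j=1}^r\frac{h_j}{\tau}\le t^{-2\nu}.$$

*Proof* For $k\in I_a$ we have $d_kD_{I_a}\le dD$. If $I_a$ meets $G$, we even have $d_kD_{I_a}\le\max\{dD/2,D\}\le(d-1)D$. Hence

$$\tau_a\ge\beta_{k_a}\zeta^d,\qquad\text{and}\qquad\tau_a\ge\beta_{k_a}\zeta^{d-1}\ \text{ if }I_a\cap G\ne\emptyset. \tag{4.2}$$

By (4.1), each ratio $\beta_{k_{a+1}}/\beta_{k_a}$ is thus a power of two in $(\zeta^d,1]$. This gives the bound on the number of patterns.

Next, (3.5) and (4.1) show that

$$\tau_{a+1}\ge\tau_a\ \text{ if }k_{a+1}\in G,\qquad\tau_{a+1}\ge\tau_a\zeta^{d-1}\ \text{ if }k_{a+1}\in O. \tag{4.3}$$

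We have $\tau_1=\zeta$ if $k_1\in G$, and $\tau_1=\zeta^d$ if $k_1\in O$. Therefore $\tau\ge\zeta^{1+r(d-1)}\ge t^{mdD}$.

Let $b$ be the number of objectives that precede the first constraint of the list, with $b=r$ if there is no constraint. Let $1\le j<r$. If $j\ge b$, we apply the second inequality of (4.2) at the position of objective $j+1$, and then (4.3). This gives $\tau\ge\beta_{j+1}\zeta^{(r-j)(d-1)}$, so that
$$h_j/\tau\le\zeta^{-(r-j)(d-1)}.$$

If $j<b$, then $\beta_{j+1}=\beta_j\rho_j^{d-1}$, and (4.1) gives $\rho_j>\zeta$. Write $\rho_j=\alpha_j\zeta$ with $1\le\alpha_j\le1/\zeta$. By (4.2) and (4.3), $\tau\ge\beta_b\zeta^{d+(r-b)(d-1)}$. Consequently
$$\frac{h_j}{\tau}\le\frac{\beta_{j+1}\rho_j}{\beta_b\,\zeta^{d+(r-b)(d-1)}}=\zeta^{-(r-j)(d-1)}\,\alpha_j\prod_{i=j+1}^{b-1}\alpha_i^{-(d-1)}.$$
Here we used that the middle expression is at least 1.

Multiply these estimates over $j$. The number $\alpha_i$ occurs with the exponent $1-(i-1)(d-1)$, which is nonpositive for $i\ge2$, while $\alpha_1\le1/\zeta$. The product is therefore at most $\zeta^{-1-(d-1)r(r-1)/2}\le t^{-2\nu}$. □

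We say that $w\in\mathbb R^q_+$ *fits* a pattern if $\beta_k/2\le w_k\le4\beta_k$ on $I$ and $w_k=0$ on $(O\cup G)\setminus I$.

**Lemma 4.2** *If $t$ is sufficiently small, then for every $x\in S$ there are a pattern and a vector $w$ fitting it such that $\Gamma(w,x)\le C\tau$.*

*Proof* By (3.2), there is $\bar w$ with $\Gamma(\bar w,x)=0$ and a nonzero objective part. Normalize it so that $\max_{k\in O\cup G}\bar w_k=1$. The bound on the multipliers shows that some objective weight is at least $c$.

Round each positive $\bar w_k$, $k\in O\cup G$, down to a power of two $\beta_k$, and list these indices by decreasing weight. Stop at the first position $l$ at which (4.1) fails or the list ends. Every omitted index of $O\cup G$ satisfies $\bar w_k\le2\tau/s_l\le2t$. For small $t$ the list thus contains an objective, and we have a pattern. It remains to apply Lemma 3.1 with $\theta=2\tau/s_l$ and $s=2s_l$. □

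We now locate the outcomes that belong to a pattern. Put $\hat f=(f_1,\dots,f_r)$ and $Y=\hat f(X)-\mathbb R^r_+$. The set $Y$ is closed and convex. For $j\le r$ define

$$T_j(y)=\max\{f_j(z):z\in X,\ f_i(z)\ge y_i\text{ for }i<j\}. \tag{4.4}$$

This value depends only on $y_1,\dots,y_{j-1}$. For $\kappa>0$ let
$$\Omega_\kappa=\{y\in\mathbb R^r:\ 0\le T_j(y)-y_j\le\kappa h_j/\beta_j,\quad j=1,\dots,r\}.$$
The conditions are read in order, and each of them makes the next problem (4.4) feasible. The functions $T_j$ are upper semicontinuous, so Fubini's theorem gives

$$\operatorname{vol}\Omega_\kappa=\kappa^r\prod_{j=1}^r\frac{h_j}{\beta_j}. \tag{4.5}$$

**Lemma 4.3** *For each $C_1>0$ there is $\kappa_1$, depending only on $C_1$ and the problem, with the following property. If $w$ fits a pattern, $y\in Y$ and*
$$\sup L_w-\sum_{i=1}^rw_iy_i\le C_1\tau,$$
*then $y\in\Omega_\kappa$ for all $\kappa\ge\kappa_1$.*

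*Proof* In this proof, constants may depend on $C_1$. Choose $x\in X$ with $\hat f(x)\ge y$. Then $T_j(y)\ge y_j$ for all $j$, and

$$\Gamma(w,x)+\sum_{i=1}^rw_i(f_i(x)-y_i)\le C_1\tau. \tag{4.6}$$

Fix $j\le r$. We claim that there are numbers $\lambda_i\in[w_i/2,2w_i]$, $i\le j$, such that

$$\sum_{i\le j}\lambda_i(f_i(z)-f_i(x))\le Ch_j\qquad\text{for all }z\in X. \tag{4.7}$$

For $j=r$ take $\lambda_i=w_i$. For $j<r$ put
$$\theta=4\beta_{j+1},\qquad s=\max\{8,C_1\}\,h_j/\beta_{j+1}.$$
Since $s\ge8\rho_j$ and $h_j\ge\tau$, conditions (3.3) hold for the index set $I^j$. If $s\le s_0$, the claim follows from Lemma 3.1(ii). If $s>s_0$, then $\beta_{j+1}\le Ch_j$. In this case $\lambda_i=w_i$ will do, because the omitted objectives are bounded on $X$ and have weights at most $4\beta_{j+1}$.

Now let $z$ solve (4.4). By (4.6) and (4.7),
$$\frac{\beta_j}4\big(T_j(y)-y_j\big)\le\sum_{i\le j}\lambda_i(f_i(z)-y_i)\le Ch_j+2C_1\tau.$$
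Since $\tau\le h_j$, the proof is complete. □

## 5 Generating the solution set of problem (VP)

With a pattern we associate the box $\Lambda=\prod_{i=1}^r[\beta_i/2,5\beta_i]$ and the convex function

$$\sigma(\lambda)=\max_{z\in X}\Big(\langle\lambda,\hat f(z)\rangle+\frac12\sum_{k\in I\cap G}\beta_kf_k(z)\Big),\qquad\lambda\in\Lambda. \tag{5.1}$$

Clearly $\sigma(\lambda)\ge\langle\lambda,y\rangle$ for all $y\in Y$. When $p=0$, the function $\sigma$ is the support function of $Y$.

For $y\in\mathbb R^r$ we also consider the problem

$$\min\ \sigma(\lambda)-\langle\lambda,y\rangle,\qquad\text{s.t. }\lambda\in\Lambda. \tag{5.2}$$

By the minimax theorem, it is the dual of the problem of maximizing on $X$ the concave function
$$\sum_{i=1}^r\beta_i\min\Big\{\frac{f_i-y_i}2,\ 5(f_i-y_i)\Big\}+\frac12\sum_{k\in I\cap G}\beta_kf_k.$$
We count each of (4.4), (5.1) and (5.2) as one scalar problem, and we assume that these problems are solved exactly.

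### 5.1 Algorithm

**Step 1.** *(Initialization).* Choose $\delta\in(0,1/2]$ and $\kappa\ge2$. Set $t=\delta/\kappa^2$. For every pattern, perform Steps 2–4 independently $\lceil\kappa^{m+1}t^{-\nu}\ln(1/t)\rceil$ times.

**Step 2.** *(A random weight).* Draw $\lambda^1$ uniformly from $\Lambda$.

**Step 3.** *(A random outcome).* For $j=1,\dots,r$, solve (4.4) and draw $y_j$ uniformly from $[T_j(y)-\kappa h_j/\beta_j,\,T_j(y)]$. Let $\lambda^2$ be a solution of (5.2).

**Step 4.** For $\lambda=\lambda^1$ and $\lambda=\lambda^2$, solve (5.1) and store the level set
$$\{x\in X:\langle\lambda,\hat f(x)\rangle\ge\sigma(\lambda)-\kappa\tau\}.$$

The output $E$ is the union of the stored sets, and it has the form (1.1). Step 3 is the classical lexicographic method with tolerances (see [14]), the tolerances being random. It produces a uniformly distributed point of $\Omega_\kappa$.

**Theorem 5.1** *Under (H) there are $\kappa_0$ and $C$, depending only on the problem, such that the following assertions hold for all $\kappa\ge\kappa_0$ and $\delta\in(0,1/2]$:*

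(i) *$E\subseteq S+\delta B$ for every outcome of the random choices;*

(ii) *$S\subseteq E$ with probability at least $1-\delta$;*

(iii) *the number of stored level sets and the number of scalar problems solved are both at most*
$$C\kappa^{m+1+2\nu}\,\delta^{-\nu}\ln^{m+p}(\kappa^2/\delta).$$

*Proof* Each repetition solves at most $m+3$ scalar problems and stores two sets. Hence (iii) follows from Lemma 4.1.

To prove (i), let $x$ belong to a stored set with weight $\lambda$. Apply (3.2) to the function maximized in (5.1). We obtain a vector $w$ whose objective part is $\lambda$ extended by zeros, such that $w_k\ge\beta_k/2$ on $I$ and $\sup L_w=\sigma(\lambda)$. Then
$$\Gamma(w,x)\le\kappa\tau\le w_k(2\kappa t)^{d_kD_I}\qquad(k\in I).$$
Proposition 3.2, with $2\kappa t\le1$ in place of $t$, gives $\operatorname{dist}(x,S)\le2C\delta/\kappa$. This is at most $\delta$ for large $\kappa$.

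We turn to (ii). For large $\kappa$, the number $t$ is small enough for Lemma 4.2. Fix $x\in S$, and take the pattern and the vector $w$ given by that lemma. Put $\lambda^0=(w_1,\dots,w_r)$. Since $w$ fits the pattern,

$$\sigma(\lambda^0)\le\sup L_w\le\langle\lambda^0,\hat f(x)\rangle+C\tau. \tag{5.3}$$

Define $\bar y\in\mathbb R^r$ by $\bar y_i=f_i(x)-\tau/\beta_i$, and put $P=Y-\bar y$. The set $P$ is bounded above and contains $\{v:v_i\le\tau/\beta_i\text{ for all }i\}$. Hence Lemma 2.2 applies to it, and $\tau P^\circ\subseteq\prod_i[0,\beta_i]$.

We describe two events, each of which makes one repetition for this pattern produce a weight $\lambda$ with

$$\sigma(\lambda)-\langle\lambda,\hat f(x)\rangle\le C_2\tau. \tag{5.4}$$

The constant $C_2$ will depend only on the problem.

The first event is $\lambda^1\in\lambda^0+\tau P^\circ$. For $\xi\in\tau P^\circ$ and $z\in X$ we have
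$$\langle\xi,\hat f(z)\rangle\le\langle\xi,\bar y\rangle+\tau\le\langle\xi,\hat f(x)\rangle+\tau.$$
Thus $\sigma(\lambda^0+\xi)\le\sigma(\lambda^0)+\langle\xi,\hat f(x)\rangle+\tau$, and (5.3) gives (5.4) for $\lambda^1$. As $\lambda^0+\tau P^\circ\subseteq\Lambda$, this event has probability
$$\pi_1=\frac{\tau^r\operatorname{vol}(P^\circ)}{(9/2)^r\prod_{i\le r}\beta_i}.$$

The second event is that Step 3 draws a point $y=\bar y+v/2$ with $v\in P\cap(-P)$. Consider any point of this form. The points $\bar y\pm v$, $y$ and $2\bar y-y$ all lie in $Y$. The affine function $\Delta=\sup L_w-\langle\lambda^0,\cdot\rangle$ is nonnegative on $Y$, so (5.3) gives
$$\Delta(y)\le2\Delta(\bar y)\le C_1\tau,$$
where $C_1$ depends only on the problem. By Lemma 4.3, $y\in\Omega_\kappa$ when $\kappa$ is large.

If $\lambda^2$ solves (5.2), the affine function $\Delta'=\sigma(\lambda^2)-\langle\lambda^2,\cdot\rangle$ is also nonnegative on $Y$, and $\Delta'(y)\le\Delta(y)$ by (5.3). Since $y$ is the midpoint of $\bar y$ and $\bar y+v$,
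$$\Delta'(\hat f(x))\le\Delta'(\bar y)\le2\Delta'(y)\le2C_1\tau.$$
This is (5.4) for $\lambda^2$. Because all the points $y$ considered lie in $\Omega_\kappa$, the second event has probability
$$\pi_2=\frac{2^{-r}\operatorname{vol}(P\cap(-P))}{\operatorname{vol}\Omega_\kappa}.$$

Lemma 2.2, (4.5) and Lemma 4.1 now give
$$\pi_1\pi_2\ge c\,\kappa^{-r}\prod_{j=1}^r\frac{\tau}{h_j}\ge c\,\kappa^{-m}t^{2\nu}.$$
For large $\kappa$ it follows that $\max\{\pi_1,\pi_2\}\ge\kappa^{-m}t^\nu$. The probability that neither event occurs in any repetition is then at most $\exp(-\kappa\ln(1/t))=t^\kappa$.

Finally, choose $S_0\subseteq S$ with $|S_0|\le Ct^{-m^2dD}$ such that $f(S_0)$ is $t^{mdD}$-dense in $f(S)$ for the maximum norm. With probability at least $1-Ct^{\kappa-m^2dD}$, every $x\in S_0$ satisfies (5.4) for a weight stored with its pattern. For large $\kappa$ this probability is at least $1-\delta$. Since $\lambda_i\le5$ and $\tau\ge t^{mdD}$, every point of $S$ then satisfies such an inequality with $C_2+5m$ in place of $C_2$. It therefore belongs to $E$ as soon as $\kappa\ge C_2+5m$. □

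**Corollary 5.2** *Under (H) one has $N(\delta)\le C\delta^{-\nu}\ln^{m+p}(1/\delta)$ for $0<\delta\le1/2$. If each $f_k$, $k\in O\cup G$, is a concave polynomial of degree at most $d_k$, this holds without Slater's condition.*

*Proof* Take $\kappa=\kappa_0$ in Theorem 5.1. For polynomial data, restrict the problem to the affine hull of $X$. A constraint function that vanishes on $X$ vanishes on this hull and can be removed, which does not increase $D$ or $p$. Each remaining constraint function is positive at some point of $X$, and an average of such points is a Slater point. By Lemma 2.1, the restricted problem satisfies (H). □

### 5.2 A worst-case example

Let $m\ge2$, $p\ge0$ and real numbers $d,d_{m+1},\dots,d_{m+p}\ge2$ be given. The variables are $x,u\in[0,1]^m$ and $v=(v_0,\dots,v_p)\in[0,1]^{p+1}$. With the convention $x_0=1$, consider the problem

$$\begin{aligned}&\operatorname{WMax}\ \big(x_{i-1}-|x_i|^d-u_i\big)_{i=1}^m,\\&\text{s.t.}\quad v_l\ge|v_{l-1}|^{d_{m+l}}\ \ (1\le l\le p),\qquad v_p\le x_i\ \ (1\le i\le m).\end{aligned} \tag{5.5}$$

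It satisfies (H); a Slater point is given by $x_i=u_i=1/2$ and $v_l=1/4$. Its data are polynomials when the exponents are even integers.

The solution set is a union of faces of the cube:

$$S=\bigcup_{1\le i\le j\le m}\{x_{i-1}=1,\ x_j=0,\ u_i=\dots=u_j=0,\ v=0\}. \tag{5.6}$$

Indeed, suppose that a point maximizes $\langle\lambda,f\rangle$, and let $i,\dots,j$ be a maximal run of indices with positive weights. Since $v=0$ is always feasible, we may maximize in each coordinate of $(x,u)$ separately. This gives the stated conditions on $x$ and $u$, and $x_j=0$ forces $v=0$. Conversely, a point that strictly improves $f_i,\dots,f_j$ over a point of such a face would satisfy successively $x'_i<x_i,\dots,x'_j<x_j=0$, which is impossible.

**Theorem 5.3** *For problem (5.5) there is $c>0$ such that the following assertions hold for all sufficiently small $\delta$:*

(i) *if $Y_1,\dots,Y_N\subseteq\mathbb R^m$ are convex and $X\cap f^{-1}(Y_1\cup\dots\cup Y_N)$ is a $\delta$-enclosure, then $N\ge c\,\delta^{-\nu}$. In particular, $N(\delta)\ge c\,\delta^{-\nu}$;*

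(ii) *if $y^1,\dots,y^N\in f(X)-\mathbb R^m_+$, $P=\operatorname{co}\{y^1,\dots,y^N\}-\mathbb R^m_+$, and $X\setminus f^{-1}(\operatorname{int}P)$ is a $\delta$-enclosure, then $N\ge c\,\delta^{-\nu}$.*

*Proof* Put $\eta=(2\delta)^D$ and write $g(x)=f(x,0,0)$. Call an outcome *forbidden* if it equals $g(z)-u$ with $z\in[\eta,1]^m$ and $u\in[0,1]^m$. Such an outcome is attained at the feasible point $(z,u,v)$ with $v_0=2\delta$ and $v_l=v_{l-1}^{d_{m+l}}$. By (5.6), this point is at distance at least $2\delta$ from $S$, so it lies in no $\delta$-enclosure.

We shall use the inequality

$$\xi^d-a^d-da^{d-1}(\xi-a)\ge a^{d-2}(\xi-a)^2\qquad(\xi\ge0,\ a>0). \tag{5.7}$$

It follows from $\alpha^d\ge1+\frac d2(\alpha^2-1)$ with $\alpha=\xi/a$.

Define
$$\gamma=d(5\eta)^{d-1},\qquad\omega_j=\eta^d\gamma^{m-1-j}\quad(1\le j<m),\qquad K=4d\,3^{d-1}.$$
Put $b_1=1/4$ and $b_j=2\eta$ for $2\le j<m$. We take $\delta$ so small that $\eta\le1/8$ and $\gamma\le1$. Then $\omega_j\le\eta$.

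Let $Z$ be the grid of points $x$ with $x_m=0$ in which each $x_j$, $j<m$, runs through $[b_j,2b_j]$ in steps of length $\sqrt{Kb_j\omega_j}$, starting at $b_j$. By (5.6), $(x,0,0)\in S$ for every $x\in Z$. Since $\omega_j$ is a constant multiple of $\eta^{1+(m-j)(d-1)}$,
$$|Z|\ge\prod_{j<m}\sqrt{\frac{b_j}{K\omega_j}}\ge c\,\eta^{-\frac12-\frac{(d-1)m(m-1)}4}=c\,(2\delta)^{-\nu}.$$
It suffices to show that $N\ge|Z|$ in both cases.

For (i), let $x,x'\in Z$ differ in coordinate $j$. We claim that $y=(g(x)+g(x'))/2$ is forbidden. Put $\bar x=(x+x')/2$. Then $0\le g_i(\bar x)-y_i\le1/4$ for all $i$, and (5.7) gives
$$g_j(\bar x)-y_j\ge\tfrac14Kb_j^{d-1}\omega_j=d(3b_j)^{d-1}\omega_j.$$
Define $z\in[\eta,1]^m$ by
$$z_i=\bar x_i\quad(i<j),\qquad z_i=\bar x_i+\omega_i\quad(j\le i<m),\qquad z_m=\eta.$$
For $i<j$ we have $g_i(z)=g_i(\bar x)$. For the other coordinates,
$$\begin{aligned}g_j(z)-g_j(\bar x)&\ge-d(3b_j)^{d-1}\omega_j,\\ g_i(z)-g_i(\bar x)&\ge\omega_{i-1}-\gamma\omega_i=0\qquad(j<i<m),\\ g_m(z)-g_m(\bar x)&=\omega_{m-1}-\eta^d=0.\end{aligned}$$
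None of these differences exceeds $\eta$. Hence $g(z)-y\in[0,1]^m$, which proves the claim. No $Y_l$ contains a forbidden outcome, so each $Y_l$ contains $g(x)$ for at most one $x\in Z$. As these sets cover $g(Z)$, we get $N\ge|Z|$.

For (ii), choose $z^l\in[0,1]^m$ with $y^l\le g(z^l)$. Given $x\in Z$, put $\lambda_1=1$ and $\lambda_{i+1}=d\lambda_ix_i^{d-1}$ for $i<m$. For every $z\in[0,1]^m$,

$$\langle\lambda,g(x)-g(z)\rangle=\sum_{i<m}\lambda_i\big(z_i^d-x_i^d-dx_i^{d-1}(z_i-x_i)\big)+\lambda_mz_m^d. \tag{5.8}$$

The outcome $g(x_1,\dots,x_{m-1},\eta)$ is forbidden and hence belongs to $P$. Therefore some $l$ satisfies $\langle\lambda,g(x)-g(z^l)\rangle\le\lambda_m\eta^d$. Since $\lambda_m/\lambda_j\le dx_j^{d-1}\gamma^{m-1-j}$, relations (5.7) and (5.8) give
$$(z^l_j-x_j)^2\le dx_j\omega_j\le2db_j\omega_j<\tfrac14Kb_j\omega_j\qquad(j<m).$$
Thus $z^l$ is less than half a step from $x$ in each coordinate $j<m$. Different grid points require different indices $l$, and $N\ge|Z|$. □

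The cost found in Theorem 5.3 comes from describing $S$ through the outcome space. On a polytope, the set $S$ itself never requires an exponent larger than $m-1$, in the following sense.

**Proposition 5.4** *Let the objectives be concave polynomials and let $X$ be a polytope. Then there are $O(\delta^{-(m-1)})$ weights whose sets of exact maximizers have a union that is $\delta$-dense in $S$.*

*Proof* Let $\lambda$ belong to the standard simplex and have support $I$. By (2.2), all maximizers of $\langle\lambda,f\rangle$ on $X$ have the same projection $a(\lambda)$ onto $V_I^\perp$. The weighted sum is affine on $a(\lambda)+V_I$. Hence its set of maximizers is $\Phi\cap(a(\lambda)+V_I)$ for some face $\Phi$ of $X$.

Fix one of the finitely many pairs $(I,\Phi)$. The map $a$ is semialgebraic, so the corresponding points $a(\lambda)$ lie in a bounded semialgebraic set of dimension at most $m-1$. Such a set is covered by $O(\delta^{-(m-1)})$ balls of radius $\delta$ [19]. By Hoffman's lemma, the nonempty sections $\Phi\cap(a+V_I)$ are Lipschitz in $a$ for the Hausdorff distance. It remains to choose one weight for each ball that contains one of these points, and to rescale $\delta$. □

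### 5.3 Comments

1. Corollary 5.2 and Theorem 5.3 show that $\nu$ is the exact worst-case exponent of $N(\delta)$ under (H). The algorithm of [11] solves one scalar problem for each level set of its output. On problem (5.5), it therefore cannot return a $\delta$-enclosure before solving $c\,\delta^{-\nu}$ scalar problems, whatever its tolerance. For quadratic objectives on a polytope and $m=2,3,4,5,10$, the exponent is $1$, $2$, $3.5$, $5.5$, $23$.

2. It is essential in our argument that the depth varies with the weights. In (5.5), identity (5.8) shows that the forbidden outcome $g(\eta,\dots,\eta)$ cannot be improved in all objectives by more than $d^{m-1}\eta^{1+m(d-1)}$. An error bound as in Section 1 must thus have $\alpha\ge D(1+m(d-1))$. The resulting exponent $\alpha(m-1)/2$ exceeds $\nu$, and it is at least $2\nu$ when $m\ge3$.

3. The constant $\kappa_0$ need not be known. With $\kappa=2+\ln(1/\delta)$, the conclusions of Theorem 5.1 hold for all sufficiently small $\delta$, and only the power of the logarithm increases. The parameters of the algorithm then depend only on $\delta$, $m$ and the orders $d_k$.

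4. The bounds are asymptotic for a fixed problem. Their constants involve Hoffman constants and may grow quickly with $n$. The example uses $n=2m+p+1$ variables, and smaller exponents may hold in lower dimension. We have not determined the best power of the logarithm.
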